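## WOLFE CONDITIONS WITH A MARGIN AND POWELL'S CONVERGENCE THEOREM FOR EQUALITY CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Powell's convergence theorem for the BFGS method is extended to smooth problems with nonlinear equality constraints of full rank. The method is a reduced one, its iterates may be infeasible, and its matrix receives the plain BFGS update at every iteration. We first show that Gilbert's reduced Wolfe conditions do not suffice: the iterates can cycle although the reduced objective is strongly convex. We then add a computable margin to both conditions and realize them by a piecewise line-search. Suppose that the points visited stay in a compact set, that the penalty parameter is large enough there, and that the objective is convex in a parametrization of the feasible manifold that generates the tangent bases. Then, from any positive definite initial matrix, the optimality gap and the constraint violation are $O(1/k)$ after $k$ iterations. If the convexity is strong, the bound becomes $O((C/k)^k)$, and all but a bounded number of iterations linearize the constraints only once. No bound on the generated matrices is assumed, and no convexity is required off the feasible manifold.

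**Key words.** BFGS formula, equality constraints, global convergence, piecewise line-search, reduced quasi-Newton method, superlinear convergence, Wolfe conditions

**AMS subject classifications.** Primary, 90C53; Secondary, 65K05, 90C30

**1. Introduction.** In unconstrained minimization, the Wolfe line-search keeps the BFGS matrices positive definite. Powell [16] discovered that it does much more. On a smooth convex function with bounded level sets, the method drives the function to its minimal value from any initial point and any positive definite initial matrix. The convergence is superlinear if the Hessian at the solution is nonsingular. No update is skipped, and no bound on the matrices is postulated.

Our aim is a theorem of the same kind for the problem

$$\min\{f(x):\ c(x)=0,\ x\in\Omega\},\tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is open and $c:\Omega\to\mathbb R^m$, $m<n$, has a surjective Jacobian $A(x)$. Let $A^-(x)$ be a right inverse of $A(x)$, and let the columns of $Z^-(x)$ form a basis of its null space. The *reduced gradient* is $g(x)=Z^-(x)^\top\nabla f(x)$. We write $g_k=g(x_k)$ and $c_k=c(x_k)$.

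A reduced quasi-Newton method combines a tangential step $Z^-(x_k)\delta_k$, where $\delta_k$ is a positive multiple of $-B_k^{-1}g_k$, with a restoration step along $-A^-(x_k)c_k$. The matrix $B_k$ has order $n-m$ and is updated by

$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^\top B_k}{\delta_k^\top B_k\delta_k}+\frac{\gamma_k\gamma_k^\top}{\gamma_k^\top\delta_k},\qquad \gamma_k=g_{k+1}-g_k.\tag{1.2}$$

Progress is measured by the penalty function $\Theta(x)=f(x)+\sigma\|c(x)\|$.

Gilbert [7, 9] showed that a search along a piecewise linear path can decrease $\Theta$ while enforcing the curvature condition $g_{k+1}^\top\delta_k\ge\omega_2g_k^\top\delta_k$. These *reduced Wolfe conditions* preserve positive definiteness. His convergence result [9, Proposition 4.2], however, assumes that $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and he notes that the available theory did not allow much better.

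The obstacle is the inequality $\|\gamma_k\|^2\le M\gamma_k^\top\delta_k$, on which Powell's proof rests. With constraints, convexity no longer implies it. The vector $\gamma_k$ is perturbed by the restoration step and by the departure of the straight pieces from the curve that they approximate.

We measure these perturbations by a computable number $\eta_k$, the *defect* of the search path. We then ask that both Wolfe conditions hold with the *margin*

$$\zeta_k=\omega_3\,\eta_k\,\frac{\|\delta_k\|^{1/2}}{1+\|\delta_k\|}.$$

The constant $\omega_3>0$ may be arbitrarily small. To obtain this margin, the search may have to continue where the tangential direction points uphill. The decrease of $\Theta$ earned along the way, in particular by restoration, pays for that ascent.

Proposition 3.1 shows that the reduced Wolfe conditions alone allow the method to cycle on a problem with a strongly convex reduced objective. With the margin we obtain the following results, provided the points visited stay in a compact set and $\sigma$ is large enough at these points (Assumption 3.4).

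- If $f$ is convex on the feasible manifold, in a parametrization that generates $Z^-$, the optimality gap and the constraint violation are $O(1/k)$ (Theorem 4.2).
- If this convexity is strong, they are $O((C/k)^k)$, and $k$ iterations require $k+O(1)$ linearizations. The dependence on $B_1$ is explicit (Theorem 5.3).
- For arbitrary smooth bases and without convexity, an accumulation point satisfying the second order sufficient conditions attracts the whole sequence. The values of $\Theta$ then converge $q$-superlinearly (Theorem 5.4).

The closest earlier theorem is due to Byrd and Nocedal [3], who analyzed a reduced BFGS method without assuming bounded matrices. Their global result needs a reduced Hessian of the Lagrangian that is uniformly positive definite in a region containing the infeasible iterates. In that work and related ones [1, 15, 18], the restoration error is kept out of the matrices by additional gradient evaluations or by a criterion for skipping updates. Liu and Li [12] dispense with second order conditions by means of cautious skipping. Gilbert [8] proves superlinear convergence with a piecewise line-search and an update criterion, assuming that the iterates converge.

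Global rates are more recent. For unconstrained problems they were obtained by Jin, Jiang, and Mokhtari [10] under strong convexity, and by Ding, Jin, Yang, and Zhou [6] under convexity alone. Jin and Yu [11] treat linear constraints with feasible iterates. We know of no earlier theorem of Powell's type for a reduced method with nonlinear constraints and infeasible iterates that needs neither strong convexity nor skipped updates.

Several ideas are borrowed. Keeping the reduced direction fixed while the basis changes is the principle of [7, 9]. Requiring the measured curvature to dominate the error is the principle of the positive curvature criterion of [18] and of the lengthening techniques for noisy gradients [17, 19]. In the latter, the lengthened step only supplies a secant pair. Here it leads to the next iterate and must decrease the penalty function. The matrix estimates use the potential function of [2], as in [6, 10], and the second order correction is classical [4, 14].

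Section 2 collects the hypotheses. Section 3 presents the counterexample, the new conditions, and the search. Global convergence is the subject of section 4, and superlinear convergence that of section 5.

**2. Hypotheses and notation.** The maps $f$, $c$, $A^-$, and $Z^-$ are $C^\infty$ on $\Omega$, and the feasible manifold $\mathcal M=\{x\in\Omega:c(x)=0\}$ is nonempty. The norm on $\mathbb R^m$ is arbitrary, with dual norm $\|\cdot\|_D$. The other norms are Euclidean. A *linearization* is the evaluation of $\nabla f$, $A^-$, and $Z^-$ at one point.

Let $\lambda(x)=-A^-(x)^\top\nabla f(x)$ and fix $\bar\sigma>0$. The penalty parameter is *adequate at* $x$ if

$$\sigma\ge\|\lambda(x)\|_D+\bar\sigma.\tag{2.1}$$

A point is *stationary* if $r(x)=\|g(x)\|+\|c(x)\|$ vanishes. Put

$$G(x)=g'(x)Z^-(x).$$

At a stationary point $x_*$, let $\lambda_*=\lambda(x_*)$ and let $L_*$ be the Hessian of $f+\lambda_*^\top c$. Differentiating $g=(Z^-)^\top\nabla(f+\lambda_*^\top c)$ shows that $G(x_*)$ is the reduced Hessian $B_*=Z^-(x_*)^\top L_*Z^-(x_*)$. We call $x_*$ a *regular minimizer* if $B_*$ is positive definite.

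We use two convexity conditions. Both concern $\mathcal M$ only.

**(C1)** There is a diffeomorphism $\psi$ from an open convex set $U\subset\mathbb R^{n-m}$ onto $\mathcal M$ such that $\psi'(u)=Z^-(\psi(u))$ and $\varphi=f\circ\psi$ is convex.

**(C2)** $h^\top G(x)h>0$ for all $x\in\mathcal M$ and $h\ne0$.

Under (C1), $g\circ\psi=\nabla\varphi$ and $G\circ\psi=\nabla^2\varphi$. The relation between $\psi$ and $Z^-$ is condition (3.7) of [9]. It holds when $x=(u,y)$, the constraints determine the state $y$ from the control $u$, and $Z^-$ is the variable elimination basis. Condition (C2) allows any field of bases.

For instance, the first test problem of [9] minimizes $\frac12\sum_j(a_jx_{(j)}-1)^2$, with $a_j=(n+1-j)/n$, on the half sphere $\|x\|=1$, $x_{(1)}>0$. With the elimination basis,

$$\varphi(u)=1-\tfrac12\|u\|^2-\sqrt{1-\|u\|^2}+\tfrac12\sum_{j\ge2}(a_ju_{(j-1)}-1)^2.$$

Hence (C1) and (C2) hold, although the corresponding function on a sphere of radius at least $2$ is not convex.

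Throughout, $K$ is a compact subset of $\Omega$. The letter $C$ denotes a positive constant whose value may change between occurrences. It depends on the problem, on $K$, and on the scalar parameters of the algorithm. It never depends on the iteration, the number of pieces in a path, or the matrices $B_k$.

We need four elementary facts. First, for a smooth map $F$ on $\Omega$ and $x,y\in K$,

$$\|F(y)-F(x)\|\le C\|y-x\|,\qquad\|F(y)-F(x)-F'(x)(y-x)\|\le C\|y-x\|^2.\tag{2.2}$$

For nearby points this is Taylor's formula on a compact neighborhood of $K$. For the other pairs it follows from boundedness.

Second, there is a compact set $\hat K\subset\mathcal M$ such that each $x\in K$ has an associated point

$$\hat x\in\hat K\quad\text{with}\quad\|\hat x-x\|\le C\|c(x)\|.\tag{2.3}$$

Near $K\cap\mathcal M$, use the submersion theorem and a finite covering. On the rest of $K$, $\|c\|$ is bounded away from zero and any fixed feasible point will do.

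Third, let $x\in K$, $\|e\|=1$, $\tau\in\{0,1\}$, and $d=\tau Z^-(x)e-A^-(x)c(x)$. If $\sigma$ is adequate at $x$ and $0<a\le1/C$, then $x+ad\in\Omega$, and Taylor's formula gives

$$\begin{aligned}\|c(x+ad)-(1-a)c(x)\|&\le Ca^2\|d\|^2,\\ \Theta(x+ad)-\Theta(x)&\le a\big(\tau g(x)^\top e-\bar\sigma\|c(x)\|\big)+Ca^2\|d\|^2.\end{aligned}\tag{2.4}$$

Fourth, let $\Psi(B)=\operatorname{tr}B-\ln\det B$ for positive definite $B$. When $\gamma_k^\top\delta_k>0$, formula (1.2) preserves positive definiteness and gives [2]

$$\Psi(B_{k+1})-\Psi(B_k)=\frac{\|\gamma_k\|^2}{\gamma_k^\top\delta_k}-\frac{\|B_k\delta_k\|^2}{\delta_k^\top B_k\delta_k}+\ln\frac{\delta_k^\top B_k\delta_k}{\gamma_k^\top\delta_k}.\tag{2.5}$$

The identity also holds for $(PB_kP,\,P\gamma_k,\,P^{-1}\delta_k)$, where $P$ is any fixed symmetric positive definite matrix. Since $\Psi(B)\ge\max(1,\frac12\operatorname{tr}B)$, the ratio $\Psi(PBP)/\Psi(B)$ is bounded in terms of $P$. We write $\Psi_1=\Psi(B_1)$.

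**3. The search algorithm.** We begin by showing that the conditions of [9] have to be strengthened.

**3.1. A cycle under the reduced Wolfe conditions.** At a feasible point, with the recommended unit values of its first step-size and scaling factor, the search of [9] tries

$$x_{k+1}=x_k+Z^-(x_k)\delta_k,\qquad\delta_k=-B_k^{-1}g_k.\tag{3.1}$$

It accepts this point if

$$\Theta(x_{k+1})\le\Theta(x_k)+\omega_1g_k^\top\delta_k,\qquad g_{k+1}^\top\delta_k\ge\omega_2g_k^\top\delta_k.\tag{3.2}$$

The following construction uses a self-similar solution of the BFGS recurrence, a device taken from the nonconvex examples of Dai [5] and Mascarenhas [13].

PROPOSITION 3.1. *There is a problem with $n=3$ and $m=1$ satisfying (C1) and (C2), together with initial data, for which (3.1) and (1.2) generate a sequence with these properties. The iterates are feasible and lie in a compact level set of $\Theta$. They satisfy (3.2) for all $\omega_1\in(0,\frac13]$ and $\omega_2\in(0,1)$. They have two accumulation points, and neither is stationary.*

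*Proof.* Let $U\subset\mathbb R^2$ be the open disc of radius $3$ centered at $0$. Let $h$ be the convolution of $|\cdot|$ with a smooth even probability density that is positive exactly on $(-\frac12,\frac12)$. Thus $h''>0$ on this interval, $h(t)=|t|$ outside it, and $h\ge|\cdot|$. Let $h_0\ge0$ be smooth, zero near $0$, and equal to $1$ for $|t|\ge\frac14$. Define

$$\varphi(u)=\tfrac12u_{(1)}^2+h(u_{(2)})+\varepsilon\,h_0(u_{(2)})\big(u_{(1)}+|u_{(2)}|-1\big)^2.$$

Where $|u_{(2)}|\ge\frac14$, the Hessian is positive definite for every $\varepsilon>0$. On the rest of $\bar U$ this is true for small $\varepsilon$, which we fix. The set $\{\varphi\le2\}$ lies in $[-2,2]^2\subset U$.

Next we construct a diffeomorphism $\psi$ of the plane such that, for small $z$,

$$\psi((0,1)+z)=(0,1)+z,\qquad\psi((0,-1)+z)=(1,1)+Jz,\qquad J=\begin{pmatrix}-1&3\\0&-1\end{pmatrix}.$$

It is the composition of three maps, applied in this order.

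1. Add $h_1(u_{(2)})$ to the first coordinate, where $h_1$ is smooth, zero near $1$, and equal to $1-3(t+1)$ for $t$ near $-1$.
2. Add $h_2(u_{(1)})$ to the second coordinate, where $h_2$ is smooth, zero near $0$, and equal to $2$ near $1$.
3. Rotate each circle centered at $(1,1)$ through an angle depending smoothly on its radius. The angle is $\pi$ for small radii and $0$ for radii at least $\frac12$.

Take $\Omega=\psi(U)\times\mathbb R$. At $x=(\psi(u),y)$, set

$$f(x)=\varphi(u),\qquad c(x)=y,\qquad Z^-(x)=\begin{pmatrix}\psi'(u)\\0\end{pmatrix},\qquad A^-(x)=(0,0,1)^\top.$$

Then (C1) and (C2) hold, and $\lambda\equiv0$. For large $k$, with $t=2^{-k}$, let

$$u_k=\big(-2t,\,(-1)^k(1+2t)\big),\qquad x_k=(\psi(u_k),0),\qquad B_k=\operatorname{diag}(2t,1/t).$$

Then

$$g_k=(-2t,(-1)^k),\qquad\delta_k=(1,-(-1)^kt),\qquad\gamma_k=(t,-2(-1)^k).$$

Consequently $g_k^\top\delta_k=-3t$ and $g_{k+1}^\top\delta_k=0$. The right-hand side of (1.2) is

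$$B_k+\frac{\gamma_k\gamma_k^\top-g_kg_k^\top}{3t}=\operatorname{diag}(t,2/t)=B_{k+1}.$$

For even $k$, $\psi(u_k)+\delta_k=(1-2t,1+t)=\psi(u_{k+1})$. For odd $k$, $\psi(u_k)=(1-4t,1+2t)$ and $J\delta_k=(-1+3t,-t)$, and their sum is $(-t,1+t)=\psi(u_{k+1})$. Hence (3.1) holds. Finally,

$$\Theta(x_k)-\Theta(x_{k+1})=t+\tfrac32t^2\ge\tfrac13|g_k^\top\delta_k|,$$

while $\|g_k\|\to1$. It suffices to start the sequence at a large index. $\square$

**3.2. Paths, defects, and margins.** In the example, the steps remain long while the measured curvature tends to zero. The next definition records this source of error, together with those caused by infeasibility.

DEFINITION 3.2. Let $e\in\mathbb R^{n-m}$ be a unit vector. A *path in the reduced direction* $e$ is a sequence of *nodes* $x^0,\dots,x^N\in\Omega$ such that

$$x^{i+1}=x^i+\ell^iZ^-(x^i)e+A^-(x^i)v^i,\qquad\ell^i\ge0,\quad v^i\in\mathbb R^m.$$

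Its *length* $s$, *reduced displacement* $\delta$, and *defect* $\eta$ are

$$s=\sum_{i<N}\ell^i,\qquad\delta=se,\qquad\eta=\|c(x^0)\|+\sum_{i<N}\Big(\|v^i\|+\ell^i\|c(x^i)\|+(\ell^i)^2\Big).$$

LEMMA 3.3. *Suppose that (C1) or (C2) holds. For a path with nodes in $K$, put $\gamma=g(x^N)-g(x^0)$ and $\bar\gamma=\sum_{i<N}\ell^iG(\hat x^i)e$. Then*

$$\|\gamma-\bar\gamma\|\le C\eta,\qquad\|\bar\gamma\|^2\le C\bar\gamma^\top\delta,\qquad s\le C(1+\eta).\tag{3.3}$$

*Under (C2), one also has $s\le C\bar\gamma^\top e$.*

*Proof.* The vectors $v^i=A(x^i)(x^{i+1}-x^i)$ are bounded, so $\|x^{i+1}-x^i\|^2\le C((\ell^i)^2+\|v^i\|)$. Let $F$ be smooth on $\Omega$. Apply (2.2) to each piece, and use (2.3) to replace $x^i$ by $\hat x^i$ in $F'Z^-$. Summation gives

$$\Big\|F(x^N)-F(x^0)-\sum_{i<N}\ell^iF'(\hat x^i)Z^-(\hat x^i)e\Big\|\le C\eta.\tag{3.4}$$

With $F=g$, this is the first inequality.

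Under either condition, $\|G(x)e\|^2\le Ce^\top G(x)e$ on $\hat K$. By the Cauchy–Schwarz inequality,

$$\|\bar\gamma\|^2\le s\sum_i\ell^i\|G(\hat x^i)e\|^2\le C\bar\gamma^\top\delta.$$

Under (C2), $e^\top G(x)e\ge1/C$ on $\hat K$. Hence $s\le C\bar\gamma^\top e\le C(1+\eta)$, because $\gamma$ is bounded.

Under (C1), extend $\psi^{-1}$ to a smooth map $F$ on $\Omega$. This is possible because $\mathcal M$ is a closed submanifold of $\Omega$. Then $F'Z^-=I$ on $\mathcal M$, and (3.4) gives $s\le C(1+\eta)$. $\square$

We can now state the new conditions. Let $x_k$ be nonstationary and $B_k$ positive definite. Let $e_k$ be the unit vector along $-B_k^{-1}g_k$, or any unit vector if $g_k=0$. Put $\rho_k=-g_k^\top e_k\ge0$. For a path from $x_k$ to $x_{k+1}$ in the direction $e_k$, with length $s_k>0$ and defect $\eta_k$, the margin is

$$\zeta_k=\omega_3\,\eta_k\,s_k\,w(s_k),\qquad\text{where}\quad w(s)=\frac1{\sqrt s\,(1+s)}.$$

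With $\delta_k=s_ke_k$, the *Wolfe conditions with margin* are

$$\Theta(x_{k+1})\le\Theta(x_k)+\omega_1g_k^\top\delta_k-\omega_3\|c_k\|-\zeta_k,\tag{3.5}$$

$$g_{k+1}^\top\delta_k\ge\omega_2g_k^\top\delta_k+\zeta_k.\tag{3.6}$$

The constants satisfy

$$0<\omega_1<\tfrac12,\qquad\omega_1<\omega_2<1,\qquad0<\omega_3<\bar\sigma/32.$$

Condition (3.6) says that

$$\gamma_k^\top\delta_k\ge(1-\omega_2)\rho_ks_k+\zeta_k>0,\tag{3.7}$$

so the update (1.2) is always defined.

Two properties of the decreasing function $w$ matter. Its integral over $(0,\infty)$ is finite, equal to $\pi$, and this limits the ascent needed to obtain (3.6). Its singularity at zero makes the defect of a short step negligible compared with the length of the step.

**3.3. Description of the search.** Within iteration $k$ we write $e=e_k$, $\rho=\rho_k$, and $c^i=c(x^i)$. We denote by $s^i$ and $\eta^i$ the length and defect of the path $x^0,\dots,x^i$.

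To *backtrack along* $d$ means the following. Take the largest $a=a^i\in\{1,\frac12,\frac14,\dots\}$ for which $x^i+ad\in\Omega$ and the stated tests hold. Then append the node $x^{i+1}=x^i+ad$ and increase $i$ by one.

ITERATION $k$ OF THE ALGORITHM.

1. Set $s=\max(\|B_k^{-1}g_k\|,\|c_k\|^{3/5})$ and
$$y=x_k+sZ^-(x_k)e-A^-(x_k)c_k,\qquad x^+=y-A^-(x_k)c(y).$$
If $y,x^+\in\Omega$ and the one-piece path with $\ell^0=s$ and $v^0=-c_k-c(y)$ satisfies (3.5)–(3.6), set $x_{k+1}=x^+$ and go to step 4. Otherwise discard it, and start a path with $i=0$ and $x^0=x_k$.

2. While $\|c^i\|>\frac12\|c_k\|$, backtrack along $d=-A^-(x^i)c^i$ with the tests
$$\|c(x^i+ad)-(1-a)c^i\|\le\tfrac a2\|c^i\|,\qquad\Theta(x^i+ad)\le\Theta(x^i)-32\omega_3a\|c^i\|.\tag{3.8}$$

3. Backtrack along $d=Z^-(x^i)e-A^-(x^i)c^i$ with the test
$$\Theta(x^i+ad)\le\Theta(x^i)-\omega_1\rho a-8\omega_3\big(2a\|c^i\|+a^2\big)+2\omega_3\eta^i\int_{s^i}^{s^i+a}w.\tag{3.9}$$
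If the extended path satisfies (3.6), take its last node as $x_{k+1}$. Otherwise repeat step 3.

4. Compute $B_{k+1}$ by (1.2).

Step 1 is the usual reduced quasi-Newton step with a second order correction. Its tangential part is lengthened when it is very short compared with the infeasibility. In (3.9), the quantity $2a\|c^i\|+a^2$ is the increase of the defect, and the integral is the allowance for ascent.

*Assumption 3.4.* The nodes lie in a compact set $K\subset\Omega$, and $\sigma$ is adequate at each of them.

We show below that $\Theta$ never exceeds $\Theta(x_1)$ at a node. The assumption therefore holds if $\{x\in\Omega:\Theta(x)\le\Theta(x_1)\}$ is compact and $\sigma$ is adequate on this set. This is the counterpart of Powell's hypothesis on the level set.

One may also double $\sigma$ and restart the current iteration whenever (2.1) fails. If all the nodes generated stay in a compact set, this happens finitely often, and our results apply after the last change.

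**3.4. Finite termination of the search.**

PROPOSITION 3.5. *Let $x_k$ be nonstationary and $B_k$ positive definite, and suppose that Assumption 3.4 holds.*

(i) *Every backtracking succeeds, and every node satisfies $\Theta(x^i)\le\Theta(x_k)$. Every node produced by step 3 satisfies*

$$\Theta(x^i)\le\Theta(x_k)-\omega_1\rho s^i-\tfrac32\omega_3\eta^i,\tag{3.10}$$

*and the path ending there satisfies (3.5).*

(ii) *If $g_k\ne0$, or if (C1) or (C2) holds, the search terminates with a path satisfying (3.5)–(3.6).*

(iii) *Under (C2), the search uses at most $C$ linearizations.*

*Proof.* We may suppose that step 1 has failed.

*Step 2.* Here $\|d\|^2\le C\|c^i\|$. By (2.4), both tests (3.8) hold for $a\le1/C$, so $a^i\ge1/C$. Since $\|v^i\|=a^i\|c^i\|$, the first test gives

$$\tfrac12\|v^i\|\le\|c^i\|-\|c^{i+1}\|\le\tfrac32\|v^i\|.$$

Thus step 2 ends after at most $C$ pieces. At its end, $\frac13\|c_k\|\le\sum_j\|v^j\|\le2\|c_k\|$. In particular $\eta^i\le4\sum_j\|v^j\|$, and the second test gives

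$$\Theta(x^i)\le\Theta(x_k)-8\omega_3\eta^i.$$

*The decrease in step 3.* Add the inequalities (3.9) to the preceding one. Since $\eta^i$ is nondecreasing and $\int_0^\infty w=\pi$,

$$\Theta(x^i)\le\Theta(x_k)-\omega_1\rho s^i-(8-2\pi)\omega_3\eta^i.$$

This proves (3.10). It implies (3.5), because $\|c_k\|\le\eta^i$ and $sw(s)\le\frac12$.

*The step-sizes in step 3.* By (2.4) and $16\omega_3<\bar\sigma$, test (3.9) holds when $a\le1/C$ and

$$g(x^i)^\top e+\omega_1\rho+Ca\le2\omega_3\eta^iw(s^i+a).\tag{3.11}$$

Put $\beta=\rho+\|c_k\|^{2/3}$, so that $0<\beta\le C$.

At the first pass, $s^i=0$, and (2.2) gives $g(x^i)^\top e\le-\rho+C\eta^i$. Since $w(a)\ge1/(2\sqrt a)$, for $a\le1/C$ inequality (3.11) follows from

$$Ca\le(1-\omega_1)\rho+\frac{\omega_3\eta^i}{2\sqrt a}.$$

As $\eta^i\ge\|c_k\|$, this holds for $a\le\beta/C$. The first step-size is therefore at least $\beta/C$.

At a later pass, (3.6) has failed, which means that

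$$g(x^i)^\top e<-\omega_2\rho+\omega_3\eta^iw(s^i).\tag{3.12}$$

For $a\le s^i/5$ we have $w(s^i+a)\ge\frac34w(s^i)$. Then (3.11) follows from $Ca\le(\omega_2-\omega_1)\rho+\frac12\omega_3\eta^iw(s^i)$. Hence

$$a^i\ge C^{-1}\min\big(1,\ s^i,\ \rho+\eta^iw(s^i)\big).\tag{3.13}$$

This completes the proof of (i).

*Termination.* By (3.10), $\rho s^i+\eta^i\le C$. The increasing sequence $\{s^i\}$ is therefore bounded if $\rho>0$. Under (C1) or (C2), (3.3) gives $s^i\le C$ whatever the value of $\rho$. Since $\eta^i\ge\|c_k\|$ and $\rho+\|c_k\|>0$, inequality (3.13) then bounds $a^i=s^{i+1}-s^i$ away from zero. Step 3 is thus repeated finitely often, which proves (ii).

*The number of pieces under (C2).* Consider a node with $s^i>0$ at which (3.12) holds. Lemma 3.3 and $w(s^i)\ge1/C$ give

$$s^i\le C\big((g(x^i)-g_k)^\top e+C\eta^i\big)\le C\big(\rho+\eta^iw(s^i)\big).\tag{3.14}$$

By (3.13), $s^{i+1}\ge(1+1/C)s^i$.

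During step 3, (2.2) gives $\|c^{j+1}\|\le(1-a^j)\|c^j\|+C(a^j)^2$. Summation yields $\sum_ja^j\|c^j\|\le\|c_k\|+C(s^i)^2$, and hence $\eta^i\le C(\|c_k\|+(s^i)^2)$. Inserting this into (3.14), we find

$$s^i\le C\big(\rho+\|c_k\|(s^i)^{-1/2}+(s^i)^{3/2}\big).$$

Therefore $s^i\le C\beta$ or $s^i\ge1/C$. The lengths at which (3.6) fails thus lie in $[\beta/C,C\beta]\cup[1/C,C]$. They grow geometrically, so there are at most $C$ of them. $\square$

**4. Convergence result.** The results of this section depend on conditions (3.5)–(3.6), and not on the way they are realized. From now on we suppose that no iterate is stationary. We first recover Powell's inequality.

PROPOSITION 4.1. *Suppose that (C1) or (C2) holds. There are constants $C$ and $M$ such that every path with nodes in $K$ that satisfies (3.5)–(3.6) has*

$$s_k\le C,\qquad\eta_k\sqrt{s_k}\le C\gamma_k^\top\delta_k,\qquad\eta_k\le Cs_k^{3/2},\qquad\|\gamma_k\|^2\le M\gamma_k^\top\delta_k.$$

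*Under (C2), it also has $s_k^2\le C\gamma_k^\top\delta_k$.*

*Proof.* We drop the index $k$. Since $\Theta$ is bounded on $K$, (3.5) gives $\eta sw(s)\le C$. Multiplying $s\le C(1+\eta)$ by $sw(s)\le\frac12$, we obtain $s^2w(s)\le C$. Hence $s\le C$.

It follows that $\zeta\ge\eta\sqrt s/C$, and (3.7) gives the second inequality. In particular,

$$\eta\le C\sqrt s\,\|\gamma\|.\tag{4.1}$$

As $\gamma$ is bounded, $\eta\le C\sqrt s$. Lemma 3.3 also gives $\|\gamma\|\le C(s+\eta)$. Substituting this twice into (4.1) yields first $\eta\le Cs$ and then $\eta\le Cs^{3/2}$.

We now have $\eta s+\eta^2\le C\eta\sqrt s\le C\gamma^\top\delta$. By (3.3),

$$\bar\gamma^\top\delta\le\gamma^\top\delta+C\eta s\le C\gamma^\top\delta,\qquad\|\gamma\|^2\le C(\bar\gamma^\top\delta+\eta^2)\le C\gamma^\top\delta.$$

Under (C2), $s^2\le C\bar\gamma^\top\delta$, which gives the last assertion. $\square$

THEOREM 4.2. *Suppose that (C1) or (C2) holds, and let $B_1$ be any symmetric positive definite matrix. Suppose that each $x_{k+1}$ is reached from $x_k$ by a path in the direction $e_k$, with nodes in $K$, that satisfies (3.5)–(3.6). Suppose also that $B_k$ is updated by (1.2) at every iteration. Then, for $k\ge C\Psi_1$,*

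$$\min_{1\le j\le k}\big(\|g_j\|+\|c_j\|\big)\le\frac C{\sqrt k}.\tag{4.2}$$

*Under (C1), problem (1.1) has an optimal value $f_*$, every accumulation point of $\{x_k\}$ is a global solution, and, for $k\ge C\Psi_1$,*

$$|f(x_{k+1})-f_*|+\|c_{k+1}\|\le\frac Ck.\tag{4.3}$$

*These conclusions apply in particular to the algorithm of section 3.3 under Assumption 3.4.*

*Proof.* Define

$$\xi_k=\frac{(\delta_k^\top B_k\delta_k)^2}{\|B_k\delta_k\|^2\,\gamma_k^\top\delta_k},\qquad p_k=\frac{\|B_k\delta_k\|^2}{M\,\delta_k^\top B_k\delta_k}.$$

By (2.5), Proposition 4.1, and $\ln t\le t-1$,

$$\Psi(B_{k+1}/M)-\Psi(B_k/M)\le1-p_k+\ln p_k+\ln(M\xi_k)\le M\xi_k-1.$$

Therefore

$$\sum_{j=1}^k\xi_j\ge\frac{k-\Psi(B_1/M)}M\ge\frac k{2M}\qquad\text{for }k\ge C\Psi_1.\tag{4.4}$$

We show that the decrease of $\Theta$ controls both parts of the residual with the weight $\xi_k$. If $g_k\ne0$, then $B_k\delta_k$ is parallel to $g_k$, and (3.7) gives

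$$\xi_k\|g_k\|^2=\frac{(\rho_ks_k)^2}{\gamma_k^\top\delta_k}\le\frac{\rho_ks_k}{1-\omega_2}.\tag{4.5}$$

This is also true when $g_k=0$. Next, the Cauchy–Schwarz inequality gives $\xi_k\le s_k^2/\gamma_k^\top\delta_k$. Since $\|c_k\|\le\eta_k$, Proposition 4.1 yields $\xi_k\|c_k\|\le Cs_k^{3/2}\le C$. Together with (3.5), these estimates give

$$\xi_k\,r(x_k)^2\le C\big(\rho_ks_k+\|c_k\|\big)\le C\big(\Theta(x_k)-\Theta(x_{k+1})\big).\tag{4.6}$$

Summing and using (4.4), we obtain (4.2). In particular, $\{x_k\}$ has a stationary accumulation point $x_*\in K$.

Suppose now that (C1) holds. By convexity of $\varphi$, the point $x_*$ solves (1.1). Hence $\Delta_k=\Theta(x_k)-f_*$ decreases strictly to zero. Convexity, the boundedness of $\psi^{-1}(\hat K)$, and (2.3) give

$$\Delta_k\le f(\hat x_k)-f_*+C\|c_k\|\le C\big(\|g(\hat x_k)\|+\|c_k\|\big)\le Cr(x_k).$$

By (4.6),

$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\ge\frac{\xi_k}C.$$

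Thus $\Delta_{k+1}\le C/k$ for $k\ge C\Psi_1$. Finally, (3.5) gives

$$\omega_3\|c_k\|\le\Delta_k,\tag{4.7}$$

and $|f(x_k)-f_*|\le\Delta_k+\sigma\|c_k\|$. This proves (4.3) and the assertion on accumulation points. $\square$

The conditions simplify in the state–control setting. Suppose that (C1) holds and that a constant matrix $Z$ satisfies $ZZ^-(x)=I$ and $ZA^-(x)=0$ on $\Omega$. Then *Theorem 4.2 remains true if the defect in (3.5)–(3.6) is replaced by* $\eta_k=\|c_k\|+\|c_{k+1}\|$.

Indeed, $\delta_k=Z(x_{k+1}-x_k)$ is bounded. Put $\hat u_k=\psi^{-1}(\hat x_k)$. Since $Z\psi(u)-u$ is constant, $\hat u_{k+1}-\hat u_k=\delta_k+O(\eta_k)$. Hence (3.3) holds with $\bar\gamma=\bar G\delta_k$, where $\bar G$ is the mean of $\nabla^2\varphi$ on $[\hat u_k,\hat u_{k+1}]$. The only other property of the defect used above is $\eta_k\ge\|c_k\|$.

In this form, the conditions involve only the endpoints of the path. Without constraints they are exactly Wolfe's, and Theorem 4.2 becomes Powell's theorem for bounded iterates, with the rates of [6].

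**5. Superlinear convergence.** We return to the algorithm of section 3.3. Let $x_*$ be a regular minimizer at which $\sigma$ is adequate. Put $\Delta(x)=\Theta(x)-f(x_*)$ and $\Delta_k=\Delta(x_k)$.

The Jacobian of $(g,c)$ is nonsingular at $x_*$. Near this point, $\|x-x_*\|=O(r(x))$ and

$$x-x_*=Z^-(x_*)B_*^{-1}g(x)+O\big(\|c(x)\|+\|x-x_*\|^2\big).$$

Inserting this into the second order expansion of $f+\lambda_*^\top c$ gives

$$\Delta(x)=\tfrac12g(x)^\top B_*^{-1}g(x)+\sigma\|c(x)\|-\lambda_*^\top c(x)+O\Big(\|x-x_*\|\big(\|g(x)\|^2+\|c(x)\|\big)\Big).\tag{5.1}$$

Since $\sigma\|c\|-\lambda_*^\top c\ge\bar\sigma\|c\|$, the quantities $\Delta(x)$ and $\|g(x)\|^2+\|c(x)\|$ are within constant factors of each other near $x_*$. In particular, for some $C_0$ and all $x$ near $x_*$,

$$C_0^{-1}\|x-x_*\|^2\le\Delta(x)\le C_0\big(\|g(x)\|^2+\|c(x)\|\big).\tag{5.2}$$

LEMMA 5.1. *Let $x_*$ be as above, and put $\theta_k=\|(B_k-B_*)e_k\|$. There is $\varepsilon>0$ such that, if $\|x_k-x_*\|\le\varepsilon$ and $\theta_k\le\varepsilon$, then step 1 succeeds and*

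$$\Delta_{k+1}\le C\big(\theta_k^2+\Delta_k^{1/5}\big)\Delta_k.$$

*Proof.* All the estimates below are uniform, and $o(\cdot)$ refers to $\varepsilon\to0$. Put $t=\|B_k^{-1}g_k\|$ and $b=e^\top B_*e\ge1/C$. Then

$$g_k=-tB_ke=-tB_*e+O(\theta_kt),\qquad\rho=tb+O(\theta_kt).$$

Thus $\Delta_k$ is within constant factors of $t^2+\|c_k\|$. For $s=\max(t,\|c_k\|^{3/5})$, we have

$$\|c_k\|\le s^{5/3},\qquad0\le s-t\le\|c_k\|^{3/5},\qquad s^2=O(\Delta_k),\qquad\|x_k-x_*\|=O(s).$$

It follows that $y-x_k=O(s)$, $c(y)=O(s^2)$, and

$$c(x^+)=\big(I-A(y)A^-(x_k)\big)c(y)+O(s^4)=O(s^3).$$

In particular, $y$ and $x^+$ belong to $\Omega$. The trial path has defect $O(s^{5/3})$ and margin $\zeta=O(s^{13/6})$. Moreover,

$$g(x^+)=g_k+sB_*e+O(s^{5/3})=(s-t)B_*e+O(\theta_kt+s^{5/3}).$$

Therefore

$$g(x^+)^\top e+\omega_2\rho=(s-t+\omega_2t)b+o(s)\ge\omega_2bs+o(s)\ge\zeta/s,$$

which is (3.6).

By (5.2),

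$$\Delta(x^+)\le C\big((s-t)^2+\theta_k^2t^2+s^3\big)\le C\big(\theta_k^2+\Delta_k^{1/5}\big)\Delta_k.$$

It remains to verify (3.5). Expansion (5.1) gives $\Delta_k\ge\frac12bt^2+\bar\sigma\|c_k\|+o(\Delta_k)$. Since $t(s-t)=O(\Delta_k^{11/10})$, we also have $\rho s=bt^2+o(\Delta_k)$. Consequently,

$$\Delta_k-\Delta(x^+)-\omega_1\rho s-\omega_3\|c_k\|-\zeta\ \ge\ \big(\tfrac12-\omega_1\big)bt^2+(\bar\sigma-\omega_3)\|c_k\|+o(\Delta_k).$$

The right-hand side is positive for small $\varepsilon$. $\square$

PROPOSITION 5.2. *Suppose that (C2) and Assumption 3.4 hold. Let $x_*\in K$ be a regular minimizer at which $\sigma$ is adequate, and suppose that (5.2) holds at every iterate. Then, with $C$ depending also on $x_*$ and $C_0$,*

$$\sum_{k\ge1}\frac{\Delta_{k+1}}{\Delta_k}\le C\Psi_1,$$

*and step 1 fails at most $C\Psi_1$ times.*

*Proof.* *Linear convergence.* Under (C2), Proposition 4.1 gives $\xi_k\le s_k^2/\gamma_k^\top\delta_k\le C$. By (5.2), (4.5), and (3.5),

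$$\xi_k\Delta_k\le C\big(\rho_ks_k+\|c_k\|\big)\le C(\Delta_k-\Delta_{k+1}).$$

With (4.4), this gives $\Delta_{k+1}\le\Delta_1\exp(-k/C)$ for $k\ge C\Psi_1$. Hence

$$\sum_{k\ge1}\Delta_k^{1/5}\le C\Psi_1.\tag{5.3}$$

*Accuracy of the pairs.* By Proposition 4.1 and (5.2), $s_k\le C\|\gamma_k\|\le C\Delta_k^{1/2}$. The nodes of iteration $k$ lie within $C(s_k+\eta_k)\le Cs_k$ of $x_k$. They and their associated points $\hat x^i$ therefore lie within $C\Delta_k^{1/2}$ of $x_*$. Lemma 3.3 and $\eta_k\le Cs_k^{3/2}$ now give

$$\|\gamma_k-B_*\delta_k\|\le C\Delta_k^{1/4}s_k.\tag{5.4}$$

*Accuracy of the matrices.* Put

$$\tilde B_k=B_*^{-1/2}B_kB_*^{-1/2},\qquad\tilde\gamma_k=B_*^{-1/2}\gamma_k,\qquad\tilde\delta_k=B_*^{1/2}\delta_k.$$

With $z_k=\tilde\delta_k/\|\tilde\delta_k\|$ and $q_k=z_k^\top\tilde B_kz_k$, define

$$\mu_k=\frac{\|\tilde B_kz_k-q_kz_k\|^2}{q_k}+(q_k-1-\ln q_k)\ge0.$$

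Identity (2.5) becomes

$$\Psi(\tilde B_{k+1})-\Psi(\tilde B_k)+\mu_k=\frac{\|\tilde\gamma_k\|^2}{\gamma_k^\top\delta_k}-1+\ln\frac{\|\tilde\delta_k\|^2}{\gamma_k^\top\delta_k}\le\frac{\|\tilde\gamma_k-\tilde\delta_k\|^2}{\gamma_k^\top\delta_k}.$$

By (5.4) and $s_k^2\le C\gamma_k^\top\delta_k$, the last term is at most $C\Delta_k^{1/2}$. Summing and using (5.3), we find that the numbers $\kappa_k=\mu_k+\Delta_k^{1/5}$ satisfy $\sum_k\kappa_k\le C\Psi_1$.

If $\mu_k\le1$, then $q_k$ lies in a fixed compact subset of $(0,\infty)$, and

$$\theta_k^2\le C\|\tilde B_kz_k-z_k\|^2=C\big(\|\tilde B_kz_k-q_kz_k\|^2+(q_k-1)^2\big)\le C\mu_k.$$

Lemma 5.1 thus applies whenever $\kappa_k\le1/C$. At those iterations step 1 succeeds and $\Delta_{k+1}/\Delta_k\le C\kappa_k$. There are at most $C\Psi_1$ other iterations, and at each of them $\Delta_{k+1}/\Delta_k\le1$. $\square$

THEOREM 5.3. *Suppose that (C1), (C2), and Assumption 3.4 hold. For any symmetric positive definite $B_1$, the iterates of the algorithm converge to the unique solution $x_*$ of (1.1), and for every $k\ge1$,*

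$$\Theta(x_{k+1})-f_*\le\big(\Theta(x_1)-f_*\big)\left(\frac{C\Psi_1}k\right)^k.$$

*The quantities $|f(x_k)-f_*|$, $\|c_k\|$, and $\|x_k-x_*\|^2$ are at most $C(\Theta(x_k)-f_*)$. Step 1 fails at most $C\Psi_1$ times, and the first $k$ iterations use at most $k+C\Psi_1$ linearizations.*

*Proof.* The function $\varphi$ is strictly convex. By Theorem 4.2, $x_k$ converges to the unique solution $x_*$. This point is a regular minimizer, and $\sigma$ is adequate there by continuity.

On the convex hull of $\psi^{-1}(\hat K)$, the Hessian of $\varphi$ is uniformly positive definite. Hence

$$C^{-1}\|\hat x_k-x_*\|^2\le f(\hat x_k)-f_*\le C\|g(\hat x_k)\|^2.$$

Together with (2.3) and (4.7), this proves (5.2) at every iterate, with $C_0$ independent of $B_1$. It also gives the stated bounds in terms of $\Theta(x_k)-f_*$.

The rate follows from Proposition 5.2 and the arithmetic–geometric mean inequality. A successful step 1 requires one linearization, at $x^+$, and Proposition 3.5(iii) bounds the cost of each remaining iteration. $\square$

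THEOREM 5.4. *Suppose that the algorithm generates an infinite sequence, that Assumption 3.4 holds, and that some accumulation point $x_*$ is a regular minimizer. Then $x_k\to x_*$, step 1 succeeds for all large $k$, and $\sum_k\Delta_{k+1}/\Delta_k<\infty$. In particular, $\Theta(x_k)$ converges $q$-superlinearly and $x_k$ converges $r$-superlinearly.*

*Under (C2) and Assumption 3.4, such an accumulation point always exists.*

*Proof.* The parameter $\sigma$ is adequate at $x_*$, and $\Delta_k$ decreases to zero. We first show that $\eta_k\to0$. At iterations where step 1 fails, this follows from (3.10). At the others, $\eta_k\ge s_k^2$, and $\zeta_k\to0$ by (3.5), so $s_k\to0$. Then (3.7) gives $\omega_3\eta_kw(s_k)\le\|\gamma_k\|\le C$, and again $\eta_k\to0$.

Consecutive nodes of iteration $k$ are at distance at most $C(\sqrt{\eta_k}+\eta_k)$, which tends to zero. Choose $R>0$ so small that (5.2) holds on the ball of radius $2R$ around $x_*$. Take $k_0$ such that $\|x_{k_0}-x_*\|\le R$, $C_0\Delta_{k_0}\le R^2$, and all later distances between consecutive nodes are at most $R$.

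If a node lies within $R$ of $x_*$, the next one lies within $2R$. Its value of $\Delta$ is at most $\Delta_{k_0}$ by Proposition 3.5(i), so (5.2) places it within $R$. By induction, all nodes from iteration $k_0$ on lie in the closed ball of radius $R$.

Take this ball as the set $K$. If $R$ is small, $\hat K$ can be chosen so close to $x_*$ that $h^\top G(x)h>0$ on $\hat K$ for all $h\neq0$. Condition (C2) was used only on $\hat K$ in the proofs leading to Proposition 5.2. That proposition therefore applies to the sequence started at $k_0$. Together with (5.2), it gives the conclusions.

Under (C2), Theorem 4.2 provides a stationary accumulation point, and every stationary point is a regular minimizer. $\square$

**6. Conclusions.** The reduced Wolfe conditions keep the matrices positive definite, but they do not make them reliable enough for convergence. A margin proportional to the defect of the path restores Powell's inequality, and a piecewise line-search can produce this margin. Under Assumption 3.4, convexity on the feasible manifold in the sense of (C1) then gives rates of the same form as in unconstrained optimization, with no update criterion.

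Some questions remain open. Under (C1) alone, our bounds count iterations: each search is finite, but we have no uniform bound on its number of pieces. Proposition 3.1 exploits long tangential pieces, and we do not know whether the terms of the defect that measure infeasibility are necessary as well. Nor do we know whether (C2) can be weakened to semidefiniteness for bases that come from no parametrization. Finally, the constants of the search were chosen for the proofs, and the method has not been tested numerically.

## REFERENCES

[1] L. T. BIEGLER, J. NOCEDAL, AND C. SCHMID (1995), *A reduced Hessian method for large-scale constrained optimization*, SIAM J. Optim., 5, pp. 314–347.

[2] R. H. BYRD AND J. NOCEDAL (1989), *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26, pp. 727–739.

[3] R. H. BYRD AND J. NOCEDAL (1991), *An analysis of reduced Hessian methods for constrained optimization*, Math. Programming, 49, pp. 285–323.

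[4] T. F. COLEMAN AND A. R. CONN (1982), *Nonlinear programming via an exact penalty function: Asymptotic analysis*, Math. Programming, 24, pp. 123–136.

[5] Y.-H. DAI (2002), *Convergence properties of the BFGS algorithm*, SIAM J. Optim., 13, pp. 693–701.

[6] L. DING, Q. JIN, J. YANG, AND B. ZHOU (2026), *On the complexity of the BFGS method for smooth convex optimization without strong convexity*, arXiv:2608.16009.

[7] J. CH. GILBERT (1991), *Maintaining the positive definiteness of the matrices in reduced secant methods for equality constrained optimization*, Math. Programming, 50, pp. 1–28.

[8] J. CH. GILBERT (1993), *Superlinear Convergence of a Reduced BFGS Method with Piecewise Line-Search and Update Criterion*, Rapport de Recherche 2140, INRIA, Le Chesnay, France.

[9] J. CH. GILBERT (1997), *On the realization of the Wolfe conditions in reduced quasi-Newton methods for equality constrained optimization*, SIAM J. Optim., 7, pp. 780–813.

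[10] Q. JIN, R. JIANG, AND A. MOKHTARI (2024), *Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search*, Advances in Neural Information Processing Systems, 37, pp. 16810–16851.

[11] Q. JIN AND H. YU (2026), *Global complexity of quasi-Newton method for linear equality constrained problem*, arXiv:2612.40203.

[12] T.-W. LIU AND D.-H. LI (2007), *A cautious BFGS update for reduced Hessian SQP*, Numer. Algorithms, doi:10.1007/s11075-007-9075-5.

[13] W. F. MASCARENHAS (2004), *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Programming, 99, pp. 49–61.

[14] D. Q. MAYNE AND E. POLAK (1982), *A superlinearly convergent algorithm for constrained optimization problems*, Math. Programming Study, 16, pp. 45–61.

[15] J. NOCEDAL AND M. L. OVERTON (1985), *Projected Hessian updating algorithms for nonlinearly constrained optimization*, SIAM J. Numer. Anal., 22, pp. 821–850.

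[16] M. J. D. POWELL (1976), *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in Nonlinear Programming, R. W. Cottle and C. E. Lemke, eds., SIAM–AMS Proceedings 9, AMS, Providence, RI, pp. 53–72.

[17] H.-J. M. SHI, Y. XIE, R. BYRD, AND J. NOCEDAL (2022), *A noise-tolerant quasi-Newton algorithm for unconstrained optimization*, SIAM J. Optim., 32, pp. 29–55.

[18] Y. F. XIE AND R. H. BYRD (1999), *Practical update criteria for reduced Hessian SQP: Global analysis*, SIAM J. Optim., 9, pp. 578–604.

[19] Y. XIE, R. H. BYRD, AND J. NOCEDAL (2020), *Analysis of the BFGS method with errors*, SIAM J. Optim., 30, pp. 182–209.
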